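# Constraint violation of stochastic linearized generalized ADMM: Exact worst-case rates and their dependence on geometry and noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the stochastic linearized generalized alternating direction method of multipliers (SLG-ADMM), Hu, Guo and Han bounded the expected constraint violation of the averaged iterate by $\mathcal O(N^{-1/2})$ on convex problems and by $\mathcal O(\ln N/N)$ on strongly convex problems. We show that, with their step sizes and a fixed penalty, the exact worst-case orders are $N^{-3/4}$ and $\sqrt{\ln N}/N$, and we find the leading constants. Both orders are attained on a single planar problem with bounded noise. We then consider step sizes of order $k^{-1/2}$ on compact problems with Lipschitz objectives and quadratic growth. Apart from one borderline curve, we determine the exact worst-case exponent in terms of the tail index $p>2$ of the noise and the order of contact $q$ between the domain and the linear constraints. The exponent exceeds $3/4$ precisely when $q<3/2$, and it equals $1-1/(2p)$ for polytopes.

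**Keywords:** Alternating direction method of multipliers; stochastic approximation; constraint violation; lower bound; facial reduction

## 1. Introduction

This paper asks how fast a stochastic splitting method approaches feasibility in the convex program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}.\tag{1}$$

Here $\mathcal X$ and $\mathcal Y$ are closed convex subsets of Euclidean spaces, and $\theta_1,\theta_2$ are convex. The function $\theta_1$ is smooth and is accessed through a stochastic first-order oracle, which returns an unbiased gradient estimate with variance at most $\sigma^2$.

The alternating direction method of multipliers (ADMM) is a standard tool for (1). Its generalized form has an acceleration factor $\alpha\in(0,2)$ in addition to the penalty $\beta>0$ (Eckstein and Bertsekas, 1992; Fang *et al.*, 2015). Stochastic ADMM was analyzed by Ouyang *et al.* (2013) and Gao *et al.* (2018), and Hu *et al.* (2024) combined the two lines of work in SLG-ADMM. These stochastic analyses give the constraint violation the same rate as the objective error. Faster rates are known under further hypotheses or for modified methods. Azadi and Sra (2014) remove the logarithm in the strongly convex case by weighted averaging, assuming bounded multipliers, and Deng *et al.* (2026) use growing batches. In online optimization, other algorithms achieve average violation $\mathcal O(1/N)$ under Slater's condition (Yu and Neely, 2020) and $\mathcal O(N^{-3/4})$ without it (Yi *et al.*, 2021), so the exponent $3/4$ has a precedent as an upper bound. Chen *et al.* (2026) prove a lower bound for a different quantity, the ergodic KKT residual of deterministic ADMM. We know of no earlier matching bounds for the violation of stochastic ADMM.

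We prove two results, both for fixed $\alpha$ and $\beta$. The first identifies the worst-case expected violation up to a factor $1+o(1)$. In the table, $d=\|x^0-x^*\|$.

| $\theta_1$ | Hu *et al.* (2024) | Theorems 4 and 6 |
|---|---|---|
| convex | $\mathcal O(N^{-1/2})$ | $\sqrt{(d^2+\sigma^2)/(\alpha\beta)}\;N^{-3/4}$ |
| $\mu$-strongly convex | $\mathcal O(\ln N/N)$ | $\sqrt{\sigma^2/(\alpha\beta\mu)}\;\sqrt{\ln N}/N$ |

The constants are attained by problems depending on $N$, and the orders by one fixed problem. In these examples Slater's condition fails, so the residuals caused by noise have one sign and accumulate in the multiplier.

The second result (Theorems 10 and 11) determines how strong this accumulation can be. Consider step sizes of order $k^{-1/2}$ and compact problems with Lipschitz objectives and quadratic growth. Let the noise have tail index $p>2$, and let the contact order (Definition 8) be at most $q$. For $q\ge3/2$ the worst-case order is $N^{-3/4}$. For $1\le q<3/2$ and $p\ne q/(q-1)$ it is

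$$N^{-\frac34-\frac{(\bar p-2)(3-2q)}{4(\bar p+2-2q)}},\qquad \bar p=\min\Big\{p,\frac q{q-1}\Big\}.$$

The upper bound compares the algorithm with a second run, which is confined to a face of the domain and has truncated noise and a shifted multiplier.

Several ingredients are borrowed. Bounding the averaged violation by the multiplier is classical; see Nedić and Ozdaglar (2009). The face comes from facial reduction (Borwein and Wolkowicz, 1981), and Lemma 9 uses drift analysis in the style of Hajek (1982).

Section 2 recalls the algorithm and its basic inequalities. Section 3 proves the upper and lower bounds, and Section 4 concludes.

**Notation 1.** *We write $u=(x,y)$, $w=(x,y,\lambda)$, $\mathcal U=\mathcal X\times\mathcal Y$, $\theta(u)=\theta_1(x)+\theta_2(y)$, $r(u)=Ax+By-b$ and $\|x\|_G^2=x^TGx$. The symbols $\Pi$, $\operatorname{ri}$ and $\mathbb E_k$ denote projection, relative interior and expectation given the history before step $k$. Positive constants $c,C$ may change between occurrences but do not depend on $k$ or $N$. Orders in probability are written $\mathcal O_P$ and $o_P$.*

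## 2. Stochastic Linearized Generalized ADMM

We use the following hypotheses throughout.

**Assumption A.**

(i) The Lagrangian $\theta(u)-\lambda^Tr(u)$, with $u\in\mathcal U$, has a saddle point $w^*$, and the subproblems below are solvable.

(ii) $\nabla\theta_1$ is $L$-Lipschitz on $\mathcal X$.

(iii) At step $k$ the oracle returns $\nabla\theta_1(x^k)+\delta^k$, where $\mathbb E_k\delta^k=0$ and $\mathbb E_k\|\delta^k\|^2\le\sigma^2$.

By (i), $\Gamma(u):=\theta(u)-\theta(u^*)-(\lambda^*)^Tr(u)$ is nonnegative on $\mathcal U$. Following Hu *et al.* (2024), take proximal matrices $G_2\succ0$ and $G_{1,k}=\tau_kI-\beta A^TA$, where $\tau_k=M+\rho_k$ and $M\ge L+\beta\|A\|^2$. Put $r^k=r(u^k)$.

> **Algorithm 1: SLG-ADMM.** Given $u^0\in\mathcal U$ and $\lambda^0$, compute for $k=0,1,\dots$
>
> $x^{k+1}=\Pi_{\mathcal X}\big(x^k-\tau_k^{-1}[\nabla\theta_1(x^k)+\delta^k-A^T(\lambda^k-\beta r^k)]\big)$,
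>
> $y^{k+1}=\arg\min_{y\in\mathcal Y}\big\{\theta_2(y)-y^TB^T\lambda^k+\frac\beta2\|\alpha r(x^{k+1},y^k)+B(y-y^k)\|^2+\frac12\|y-y^k\|_{G_2}^2\big\}$,
>
> $\lambda^{k+1}=\lambda^k-\alpha\beta r^{k+1}-(1-\alpha)\beta B(y^{k+1}-y^k)$.

The violation of the averaged iterate is the norm of $\bar r_N=N^{-1}\sum_{k=1}^Nr^k$. Up to index shifts by one, Hu *et al.* use three schedules:

- **(S1)** $\rho_k=\sqrt N$, for a prescribed horizon $N$;
- **(S2)** $\rho_k=\mu(k+1)$, when $\theta_1$ is $\mu$-strongly convex;
- **(S3)** $\rho_k=\sqrt{k+1}$, from their Remark 7.

Define

$$g^k=A^T(\lambda^k-\beta r^k)-\tau_k(x^{k+1}-x^k),\qquad h^k=B^T\lambda^{k+1}-G_2(y^{k+1}-y^k).$$

The optimality conditions of the two subproblems state that, for all $(x,y)\in\mathcal U$,

$$\langle g^k-\nabla\theta_1(x^k)-\delta^k,x-x^{k+1}\rangle\le0,\qquad \langle h^k,y-y^{k+1}\rangle\le\theta_2(y)-\theta_2(y^{k+1}).\tag{2}$$

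We measure distances in the norm

$$\|w\|_{H_k}^2=\|x\|_{G_{1,k}}^2+\|y\|_{G_2}^2+(2-\alpha)\beta\|By\|^2+\frac{\|\lambda+(1-\alpha)\beta By\|^2}{\alpha\beta}.$$

Let $V_k=\|w^k-w^*\|_{H_k}^2$ and $\zeta^k=\lambda^k-\lambda^*+(1-\alpha)\beta B(y^k-y^*)$. The multiplier update reads $\zeta^{k+1}=\zeta^k-\alpha\beta r^{k+1}$. Hence

$$\bar r_N=\frac{\zeta^0-\zeta^N}{\alpha\beta N},\qquad \|\zeta^N\|^2\le\alpha\beta\|w^N-w^*\|_{H_{N-1}}^2.\tag{3}$$

The next identity is a form of Lemma 5 of Hu *et al.* (2024). We need it for the difference of two moving sequences.

**Lemma 2.** *Suppose two sequences satisfy the multiplier update, and let $w^k,g^k,h^k$ denote the differences of their respective quantities. Then*

$$\begin{aligned}2\langle g^k,x^{k+1}\rangle+2\langle h^k,y^{k+1}\rangle={}&\|w^k\|_{H_k}^2-\|w^{k+1}\|_{H_k}^2-\|x^{k+1}-x^k\|_{G_{1,k}}^2\\&-\|y^{k+1}-y^k\|_{G_2}^2-(2-\alpha)\beta\|Ax^{k+1}+By^k\|^2.\end{aligned}$$

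*Proof.* The vector $b$ cancels in the differences. Put $P=Ax^{k+1}$, $Q=By^k$, $Q_+=By^{k+1}$, $Z=\lambda^k+(1-\alpha)\beta Q$ and $Z_+=Z-\alpha\beta(P+Q_+)$. Then

$$g^k=A^T(Z-\beta P-(2-\alpha)\beta Q)-G_{1,k}(x^{k+1}-x^k),\qquad \lambda^{k+1}=Z_+-(1-\alpha)\beta Q_+.$$

Expanding the squares gives

$$\begin{aligned}&2\langle Z-\beta P-(2-\alpha)\beta Q,P\rangle+2\langle\lambda^{k+1},Q_+\rangle\\&\qquad=\frac{\|Z\|^2-\|Z_+\|^2}{\alpha\beta}+(2-\alpha)\beta\big(\|Q\|^2-\|Q_+\|^2-\|P+Q\|^2\big).\end{aligned}$$

For the two proximal terms, use $-2\langle G(x_+-x),x_+\rangle=\|x\|_G^2-\|x_+\|_G^2-\|x_+-x\|_G^2$. □

**Lemma 3.** *Let $\theta_1$ be $\mu$-strongly convex, with $\mu=0$ allowed. There is $c_0>0$ such that*

$$\begin{aligned}&\|w^{k+1}-w^*\|_{H_k}^2+2\Gamma(u^{k+1})+c_0\|r^{k+1}\|^2+\rho_k\|x^{k+1}-x^k\|^2\\&\qquad\le V_k-\mu\|x^k-x^*\|^2+2\langle\delta^k,x^*-x^{k+1}\rangle.\end{aligned}\tag{4}$$

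*Proof.* Apply Lemma 2 to $\{w^k\}$ and the constant sequence $w^*$. By (2) at $u^*$, smoothness and convexity, the left side of the identity is at least

$$2\Gamma(u^{k+1})+\mu\|x^k-x^*\|^2-L\|x^{k+1}-x^k\|^2+2\langle\delta^k,x^{k+1}-x^*\rangle.$$

We have $G_{1,k}-LI\succeq\rho_kI$. Since $G_2\succ0$ and $\alpha<2$, the last two squares in the identity together dominate a positive multiple of $\|r^{k+1}\|^2$. □

## 3. Theoretical Analysis of the Constraint Violation

Subsection 3.1 treats the worst case under Assumption A. Subsection 3.2 shows how geometry and noise change the rate.

### 3.1 Exact worst-case rates

Put $d=\|x^0-x^*\|$ and $T=\sum_{k<N}1/\rho_k$.

**Theorem 4.** *Under Assumption A,*

$$\mathbb E\|\bar r_N\|\le\frac CN+\begin{cases}\sqrt{\dfrac{d^2+\sigma^2}{\alpha\beta}}\;N^{-3/4}&\text{for (S1)},\\[2ex]\sqrt{\dfrac{\sigma^2}{\alpha\beta\mu}}\;\dfrac{\sqrt{\ln N}}N&\text{for (S2)},\\[2ex]\sqrt{\dfrac{D^2+2\sigma^2}{\alpha\beta}}\;N^{-3/4}&\text{for (S3), if }\operatorname{diam}\mathcal X\le D.\end{cases}$$

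*Proof.* Young's inequality turns (4) into

$$\begin{aligned}&\|w^{k+1}-w^*\|_{H_k}^2+2\Gamma(u^{k+1})+c_0\|r^{k+1}\|^2\\&\qquad\le V_k-\mu\|x^k-x^*\|^2+2\langle\delta^k,x^*-x^k\rangle+\|\delta^k\|^2/\rho_k.\end{aligned}\tag{5}$$

For $k\ge1$ we have $V_k=\|w^k-w^*\|_{H_{k-1}}^2+(\rho_k-\rho_{k-1})\|x^k-x^*\|^2$. Under (S1) and (S2), summation therefore gives

$$\mathbb E\|w^N-w^*\|_{H_{N-1}}^2+\sum_{k=1}^N\mathbb E\big[2\Gamma(u^k)+c_0\|r^k\|^2\big]\le V_0+\sigma^2T.\tag{6}$$

Under (S3), the same holds with $D^2\sqrt N$ added on the right. Now $V_0\le\rho_0d^2+C$, and in the three cases $T$ is at most $\sqrt N$, $(1+\ln N)/\mu$ and $2\sqrt N$. The claim follows from (3) and Jensen's inequality. □

The high probability bound $\mathcal O(\ln N/\sqrt N)$ of Hu *et al.* improves in the same way.

**Corollary 5.** *Use (S1), and assume also that $\operatorname{diam}\mathcal X\le D$ and $\mathbb E_k\exp(\|\delta^k\|^2/\sigma^2)\le e$. Then $\|\bar r_N\|=\mathcal O((\ln N)^{1/4}N^{-3/4})$ with probability at least $1-N^{-1}-e^{-N}$.*

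*Proof.* Martingale differences $m_k$ with $\mathbb E_k\exp(m_k^2/s^2)\le e$ satisfy $\Pr\{\sum_{k<N}m_k>\Theta s\sqrt N\}\le e^{-\Theta^2/3}$ (Lan, 2020, Lemma 4.1). Apply this with $m_k=\langle\delta^k,x^*-x^k\rangle$, $s=D\sigma$ and $\Theta=\sqrt{3\ln N}$. Also, $\mathbb E\exp(\sum_{k<N}\|\delta^k\|^2/\sigma^2)\le e^N$, so $\sum_{k<N}\|\delta^k\|^2\le2N\sigma^2$ with probability at least $1-e^{-N}$. Outside the two exceptional events, summing (5) gives $V_N=\mathcal O(\sqrt{N\ln N})$. Now use (3). □

All our lower bounds come from one family of problems. For $q\in[1,2]$, $a\in(0,1]$ and $\mu>0$, let $x=(s,z)\in\mathbb R^2$ and consider

$$\mathcal P(q,a):\qquad\min\Big\{\frac\mu2\|x\|^2\ \Big|\ s+y=0,\quad a|z|^q\le s\le1,\quad y\in\{0\}\Big\}.$$

The origin is a saddle point, and any $M\ge\mu+\beta$ is admissible. The errors are $\delta^k=(0,\xi_k)$, with $\xi_k$ independent, identically distributed and symmetric. We start from $x^0=(d,0)$, where $d\in[0,1]$, and $\lambda^0=0$.

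Write $x^k=(s_k,z_k)$ and $\nu_k=-\lambda^k$. Then

$$\nu_{k+1}=\nu_k+\alpha\beta s_{k+1}\ge\nu_k,\qquad \bar r_N=\frac{\nu_N}{\alpha\beta N},\tag{7}$$

and $x^{k+1}$ is the projection of the point

$$\hat s_k=\Big(1-\frac{\mu+\beta}{\tau_k}\Big)s_k-\frac{\nu_k}{\tau_k},\qquad\hat z_k=\Big(1-\frac\mu{\tau_k}\Big)z_k-\frac{\xi_k}{\tau_k}.$$

Let $n_k\ge0$ be the multiplier of the constraint $a|z|^q\le s$ in this projection. With the convention $0^0=1$, the optimality conditions give

$$0\le|\hat z_k|-|z_{k+1}|\le qa|z_{k+1}|^{q-1}n_k,\qquad n_k=s_{k+1}-\hat s_k\ \text{ if }s_{k+1}<1.\tag{8}$$

Since $\hat s_k\le1$, we always have $s_{k+1}\ge\hat s_k$.

**Theorem 6.** *Let $\xi_k=\pm\sigma$ with $\sigma>0$, and use (S1) or (S2). Consider $\mathcal P(q,a)$ in either of two cases:*

(i) *$q=1$ and $a=T^{-2/3}$;*

(ii) *$q=2$ and $a\in(0,1]$ is fixed, with $a<\mu^2/\sigma^2$.*

*Then, as $N\to\infty$,*

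$$\alpha\beta N^2\bar r_N^2\ge\rho_0d^2+\frac{\sigma^2T}q-o_P(T).$$

*Consequently, case (i) attains the first two bounds of Theorem 4 up to a factor $1+o(1)$, and the fixed problem (ii) attains both orders.*

*Proof.* By (3) and (6), $\nu_N=\mathcal O_P(\sqrt T)$, uniformly in $a$.

*Step 1: preliminary estimates.* Since $|z_{k+1}|\le|\hat z_k|$, induction gives $|z_k|\le\sigma/\mu$. It also gives $\mathbb Ez_k^2\le\gamma_k$ and $\mathbb Ez_k^4\le3\gamma_k^2$, where

$$\gamma_0=0,\qquad\gamma_{k+1}=(1-\mu/\tau_k)^2\gamma_k+\sigma^2/\tau_k^2.$$

Using $\tau_k-\mu\le\tau_{k-1}$, another induction shows that $\gamma_{k+1}\le\sigma^2/(\mu\tau_k)$. Thus

$$\tau_{N-1}\mathbb Ez_N^2\le C,\qquad\sum_{k\le N}\mathbb Ez_k^2\le CT,\qquad\sum_{k\le N}\mathbb Ez_k^4\le C.\tag{9}$$

By (7), $\sum_{k\le N}|z_k|^q\le\nu_N/(a\alpha\beta)$. In case (ii), this gives $\sum z_k^2=\mathcal O_P(\sqrt T)$. In case (i), Hölder's inequality gives

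$$\sum z_k^2\le\Big(\sum|z_k|\Big)^{2/3}\Big(\sum z_k^4\Big)^{1/3}=\mathcal O_P(T^{7/9}).$$

In both cases $\sum_{k\le N}z_k^2=o_P(T)$.

For large $N$ we have $a(\sigma/\mu)^q<1$. So $n_k>0$ implies $s_{k+1}=a|z_{k+1}|^q<1$, and then $s_{k+1}-s_k\le a(|z_{k+1}|^q-|z_k|^q)\le C/\tau_k$. Hence, for a suitable constant $C_0$, the numbers $\tilde\nu_k=\nu_k+C_0$ satisfy

$$n_k\le\frac{\tilde\nu_k}{\tau_k},\qquad s_k\le s_{k+1}+\frac{\tilde\nu_k}{\tau_k},\qquad2\tilde\nu_ks_{k+1}\le\frac{\tilde\nu_{k+1}^2-\tilde\nu_k^2}{\alpha\beta}.\tag{10}$$

*Step 2: the contribution of the initial point.* Let $K=\lceil T^{3/4}\rceil$. We claim that

$$\tilde\nu_K^2/(\alpha\beta)\ge\rho_0d^2-o_P(T).\tag{11}$$

Under (S2) this is trivial, because $\rho_0=o(T)$. Under (S1), $\tau_k=\tau=T+M$, and (10) gives

$$\tau(s_k^2-s_{k+1}^2)\le2\tilde\nu_ks_{k+1}+\tilde\nu_k^2/\tau.$$

By (7), some $j\in\{1,\dots,K\}$ has $s_j\le\nu_K/(\alpha\beta K)$. Summing over $k<j$ yields

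$$\tau d^2\le\frac{\tilde\nu_K^2}{\alpha\beta}+\frac{K\tilde\nu_K^2}\tau+\frac{\tau\nu_K^2}{(\alpha\beta K)^2}.$$

The last two terms are $\mathcal O_P(T^{3/4})$, which proves (11).

*Step 3: the contribution of the noise.* Put $\epsilon_k=q^2a^2|z_{k+1}|^{2q-2}\tilde\nu_k^2/\tau_k$. The definition of $\hat z_k$ gives

$$\tau_k\hat z_k^2\ge(\tau_k-2\mu)z_k^2-2(1-\mu/\tau_k)z_k\xi_k+\sigma^2/\tau_k,$$

while (8) and (10) give

$$\tau_k\hat z_k^2\le\tau_kz_{k+1}^2+2q\tilde\nu_ks_{k+1}+\epsilon_k.$$

Sum over $K\le k<N$. Since $\tau_k$ is nondecreasing,

$$\frac{q(\tilde\nu_N^2-\tilde\nu_K^2)}{\alpha\beta}\ge\sum\frac{\sigma^2}{\tau_k}-\tau_{N-1}z_N^2-2\mu\sum z_k^2-2\sum\Big(1-\frac\mu{\tau_k}\Big)z_k\xi_k-\sum\epsilon_k.$$

The first term on the right is $(1-o(1))\sigma^2T$. The next two are $o_P(T)$ by Step 1. The fourth is a martingale with variance $\mathcal O(T)$ by (9). In case (i),

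$$\sum\epsilon_k\le a^2\tilde\nu_N^2T=\mathcal O_P(T^{2/3}).$$

In case (ii), since $\tau_K\ge cT^{3/4}$,

$$\sum\epsilon_k\le\frac{4\tilde\nu_N^2}{\tau_K}\sum s_{k+1}=\mathcal O_P(T^{3/4}).$$

Dividing by $q$ and adding (11) proves the inequality of the theorem. The statements about expectations follow because $\bar r_N\ge0$. □

**Remark 7.** (i) At a given penalty, the worst-case violation is asymptotically proportional to $\alpha^{-1/2}$. Taking $\alpha$ near $2$ instead of $\alpha=1$ gains a factor approaching $\sqrt2$, and no more.

(ii) The lower bounds concern Algorithm 1 with fixed $\beta$ and are not oracle complexity bounds. For example, under (S1) with $\beta=\sqrt N$ and $M=L+\beta\|A\|^2$, (3) and (6) give violation $\mathcal O(1/N)$.

### 3.2 Dependence on geometry and noise

Under (S1), Step 2 above shows that the initial point alone can force the rate $N^{-3/4}$. We therefore turn to (S3), where one run serves all horizons.

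**Assumption B.** The sets $\mathcal X$ and $\mathcal Y$ are compact, $\theta_2$ is finite and Lipschitz on $\mathcal Y$, and the quadratic growth condition

$$\Gamma(u)+\|r(u)\|^2\ge c\|x-x^*\|^2\qquad(u\in\mathcal U)$$

holds for some $c>0$.

Quadratic growth holds, for instance, whenever $\theta_1$ is strongly convex. The algorithm does not use the constant $c$.

**Definition 8.** *Problem (1) has contact order at most $q\ge1$ if there is a vector $v$ such that, with $\mathcal U_0=\{u\in\mathcal U:v^Tr(u)=0\}$,*

$$0\in\operatorname{ri}r(\mathcal U_0),\qquad-v^Tr(u)\ge\operatorname{dist}(u,\mathcal U_0)^q\quad(u\in\mathcal U).\tag{12}$$

The set $\mathcal U_0$ contains every feasible point. It is the set of maximizers of a separable affine function on $\mathcal U$, so it is a product $\mathcal X_0\times\mathcal Y_0$. Slater's condition $0\in\operatorname{ri}r(\mathcal U)$ is the case $v=0$.

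If $\mathcal X$ and $\mathcal Y$ are polytopes, (12) always holds with $q=1$. Indeed, let $v$ expose the face of $r(\mathcal U)$ whose relative interior contains $0$. The distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities (Hoffman, 1952), so a positive multiple of $v$ satisfies (12).

We first bound the multipliers under Slater's condition, allowing the errors to grow slowly.

**Lemma 9.** *Use (S3) under Assumptions A and B. Suppose that $0\in\operatorname{ri}r(\mathcal U)$ and $\|\delta^k\|\le C\sqrt{\rho_k}$. Then $\sup_k\mathbb E\|\lambda^k\|^m<\infty$ for every $m\ge1$.*

*Proof.* Let $S=\operatorname{span}r(\mathcal U)$. All multiplier increments lie in $S$. Adding a vector of $S^\perp$ to $\lambda^*$ changes neither the saddle property nor $\Gamma$ on $\mathcal U$. We may therefore assume that $\lambda^k-\lambda^*\in S$ for all $k$. The increments are bounded, so $V_k\le C(k+1)^2$.

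*Step 1: a drift inequality.* Choose $\varepsilon>0$ so that $r(\mathcal U)$ contains the closed ball of radius $\varepsilon$ in $S$. Put $\ell=\lambda^{k+1}-\lambda^*$. By compactness,

$$g^k=A^T\ell-\tau_k(x^{k+1}-x^k)+\mathcal O(1),\qquad h^k=B^T\ell+\mathcal O(1).$$

If $\ell\ne0$, add the two inequalities (2) at a point $u$ with $r(u)=\varepsilon\ell/\|\ell\|$. This gives

$$(\varepsilon-\|r^{k+1}\|)\|\ell\|\le C\big(1+\|\delta^k\|+\rho_k\|x^{k+1}-x^k\|\big),$$

which also holds if $\ell=0$. Moreover, $V_{k+1}\le C(1+\rho_k\|x^{k+1}-x^*\|^2+\|\ell\|^2)$. Treating separately the cases $\|r^{k+1}\|\le\varepsilon/2$ and $\|r^{k+1}\|>\varepsilon/2$, we obtain

$$\min\Big\{1,\frac{V_{k+1}}{\rho_{k+1}}\Big\}\le C\Big(J_k+\frac{1+\|\delta^k\|^2}{\rho_k}\Big),$$

where $J_k=\|x^{k+1}-x^*\|^2+\|r^{k+1}\|^2+\rho_k\|x^{k+1}-x^k\|^2$.

Since $\rho_{k+1}-\rho_k\to0$, quadratic growth absorbs the change from $H_k$ to $H_{k+1}$ for all $k$ beyond a deterministic $k_0$. So (4) and Young's inequality give

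$$V_{k+1}+cJ_k\le V_k+2\langle\delta^k,x^*-x^k\rangle+2\|\delta^k\|^2/\rho_k.$$

Combining the last two displays, there is $c_1>0$ such that, for $k\ge k_0$,

$$V_{k+1}+c_1\min\Big\{1,\frac{V_{k+1}}{\rho_{k+1}}\Big\}\le V_k+\eta_k,\qquad\eta_k=2\langle\delta^k,x^*-x^k\rangle+\frac{C(1+\|\delta^k\|^2)}{\rho_k}.\tag{13}$$

By compactness, the hypotheses on $\delta^k$ and the bound $\|x^k-x^*\|^2\le V_k/\rho_k$,

$$\begin{gathered}\mathbb E_k\eta_k\le C/\rho_k,\qquad|\eta_k|\le C\sqrt{\rho_k},\qquad\mathbb E_k\eta_k^2\le C,\\ \mathbb E_k|\eta_k|^j\le C_j(1+V_k)^{j/2}/\rho_k\quad(j\ge2).\end{gathered}\tag{14}$$

*Step 2: large values are rare.* Enlarge $k_0$ if necessary, take $n$ large, and put $t=\rho_n^{-1/2}$. For $k_0\le k<n$ we have $|t\eta_k|\le C$, so

$$\mathbb E_ke^{t\eta_k}\le1+Ct/\rho_k+Ct^2\le e^{tc_1/2}.$$

Also $V_{k_0}\le\rho_n/2$. If $V_n>\rho_n$, let $j$ be the last index in $[k_0,n)$ with $V_j\le\rho_n/2$. Then (13) gives $\sum_{k=j}^{n-1}(\eta_k-c_1/2)>\rho_n/2$. The exponential Markov inequality for each fixed $j$ and a union bound yield

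$$\Pr\{V_n>\rho_n\}\le n\exp(-\sqrt{\rho_n}/2).$$

Since $V_n\le C(n+1)^2$, the expectations $\mathbb E[V_n^m\mathbf 1_{\{V_n>\rho_n\}}]$ are bounded for each $m$.

*Step 3: moments.* For an integer $m\ge1$, (13) implies

$$\Big(1+\frac{c_1}{\rho_{k+1}}\Big)V_{k+1}^m\le(V_k+\eta_k)^m+\frac{c_1}{\rho_{k+1}}V_{k+1}^m\mathbf 1_{\{V_{k+1}>\rho_{k+1}\}}.$$

Expand the power, and use (14) and Step 2:

$$\Big(1+\frac{c_1}{\rho_{k+1}}\Big)\mathbb EV_{k+1}^m\le\mathbb EV_k^m+\frac{C_m\mathbb E(1+V_k)^{m-1}}{\rho_{k+1}}.$$

If the moments of order $m-1$ are bounded, this gives $\mathbb EV_{k+1}^m\le\max\{\mathbb EV_k^m,C\}$. By induction on $m$, all moments of $V_k$ are bounded. Finally, $\|\lambda^k\|^2\le C(1+V_k)$. □

In particular, under Assumption B and (S3), Slater's condition and bounded noise give violation $\mathcal O(1/N)$. For the general case, suppose that for some $p>2$

$$\mathbb E_k\mathbf 1_{\{\|\delta^k\|>t\}}\le Ct^{-p}\qquad(t>0).\tag{15}$$

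For $q\ge3/2$, set $\kappa=1/4$. For $1\le q<3/2$, let $q^*=q/(q-1)\in(3,\infty]$ and set

$$\bar p=\min\{p,q^*\},\qquad\varphi=\frac{3-2q}{2(\bar p+2-2q)},\qquad\kappa=\frac14-\frac{(\bar p-2)\varphi}2.$$

In the latter case, direct calculation gives $\varphi,\kappa\in(0,1/4)$ and

$$(\bar p-2)\varphi=\tfrac12-2\kappa,\qquad\kappa-\varphi=(q-1)\big(\tfrac12-\varphi\big).\tag{16}$$

If $q=1$, then $\kappa=1/(2p)$. If $\bar p=q^*$, then $\kappa=(q-1)/(2q-1)$.

**Theorem 10.** *Use (S3) under Assumptions A and B. Suppose that (15) holds and that the contact order is at most $q$. If $q<3/2$, suppose also that $p\ne q^*$. Then*

$$\mathbb E\|\bar r_N\|=\mathcal O(N^{\kappa-1}).$$

*Proof.* Theorem 4 covers $q\ge3/2$, so let $q<3/2$.

*Step 1: a comparison run.* Put $F_k=(k+1)^\varphi$ and

$$\check\delta^k=\delta^k\mathbf 1_{\{\|\delta^k\|\le F_k\}}-\mathbb E_k\big[\delta^k\mathbf 1_{\{\|\delta^k\|\le F_k\}}\big].$$

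These errors satisfy Assumption A(iii), and $\|\check\delta^k\|\le2F_k\le2\sqrt{\rho_k}$. Integrating (15) gives

$$\mathbb E_k\|\delta^k-\check\delta^k\|^2\le CF_k^{2-\bar p},\qquad\mathbb E_k\|\check\delta^k\|^{q^*}\le CF_k^{q^*-\bar p}\quad(q>1).\tag{17}$$

Let $\check w^k$ be the run of Algorithm 1 on $\mathcal U_0$ with errors $\check\delta^k$, started from $w^*$. The restricted problem inherits Assumptions A and B and satisfies Slater's condition. By Lemma 9, all moments of $\check\lambda^k$ are bounded.

Put $e^k=x^k-\check x^k$. The version of (6) for (S3) and quadratic growth, applied to both runs, give $\sum_{k\le n}\mathbb E\|e^k\|^2\le C\sqrt n$. Summing over dyadic blocks,

$$\sum_{k\le N}\mathbb E\|e^k\|^2/\rho_k\le C\ln N.\tag{18}$$

*Step 2: comparison of the optimality conditions.* Let $(x^\circ,y^\circ)$ be the projection of $u^{k+1}$ on $\mathcal U_0$, and let $\Delta_k=\operatorname{dist}(u^{k+1},\mathcal U_0)$.

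The vector $\check g^k-\nabla\theta_1(\check x^k)-\check\delta^k$ is $\tau_k$ times the difference between the point projected in the $x$-update and its projection. Since $\check x^k\in\mathcal X_0$, its norm is at most

$$\|\nabla\theta_1(\check x^k)+\check\delta^k-A^T(\check\lambda^k-\beta\check r^k)\|.$$

Also $\|\check h^k\|\le C(1+\|\check\lambda^k\|)$. Apply (2) to the original run at $\check u^{k+1}$, and to the comparison run at $(x^\circ,y^\circ)$. Using $|\theta_2(y^{k+1})-\theta_2(y^\circ)|\le C\Delta_k$, we get

$$\langle g^k-\check g^k,e^{k+1}\rangle+\langle h^k-\check h^k,y^{k+1}-\check y^{k+1}\rangle\ge\langle\chi^k,e^{k+1}\rangle-f_k\Delta_k,\tag{19}$$

where

$$\chi^k=\nabla\theta_1(x^k)-\nabla\theta_1(\check x^k)+\delta^k-\check\delta^k,\qquad f_k=C\big(1+\|\check\lambda^k\|+\|\check\delta^k\|\big).$$

*Step 3: shifting the multiplier.* For $R>0$, the sequence $(\check u^k,\check\lambda^k+Rv)$ still satisfies the multiplier update. The shift adds $RA^Tv$ to $\check g^k$ and $RB^Tv$ to $\check h^k$. By (12), it therefore increases the left side of (19) by

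$$-Rv^T(r^{k+1}-\check r^{k+1})\ge R\Delta_k^q.$$

Let $W_k=\|w^k-(\check u^k,\check\lambda^k+Rv)\|_{H_k}^2$. Lemma 2, Young's inequality and $\rho_{k+1}-\rho_k\le1/\rho_{k+1}$ give

$$W_{k+1}\le W_k-2\langle\chi^k,e^k\rangle+\frac{\|\chi^k\|^2}{\rho_k}+\frac{\|e^{k+1}\|^2}{\rho_{k+1}}+2(f_k\Delta_k-R\Delta_k^q).$$

Monotonicity of $\nabla\theta_1$ gives $\mathbb E_k\langle\chi^k,e^k\rangle\ge0$. Moreover, $\|\chi^k\|^2\le2L^2\|e^k\|^2+2\|\delta^k-\check\delta^k\|^2$. Summing, and using (16)–(18),

$$\mathbb EW_N\le C(1+R^2+\ln N+N^{2\kappa})+2\sum_{k<N}\mathbb E(f_k\Delta_k-R\Delta_k^q).\tag{20}$$

*Step 4: choice of the shift.* If $q>1$, take $R=N^\kappa$. For all $\Delta\ge0$ we have $f\Delta-R\Delta^q\le f^{q^*}R^{1-q^*}$. By (17) and the moment bounds for $\check\lambda^k$, the last sum in (20) is at most

$$CN^{1+(q^*-\bar p)\varphi-(q^*-1)\kappa}=CN^{2\kappa},$$

where the equality follows from (16).

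If $q=1$, then $\varphi=\kappa$, so $\|\check\delta^k\|\le2N^\kappa$ for $k<N$. Take $R=C_1N^\kappa$ with $C_1$ large. Since $\Delta_k$ is bounded,

$$(f_k-R)\Delta_k\le C\max\{0,\|\check\lambda^k\|-N^\kappa\}.$$

The expectation of the right side is $\mathcal O(1/N)$, because all moments of $\check\lambda^k$ are bounded.

In both cases $\mathbb EW_N\le CN^{2\kappa}$. Hence $\mathbb E\|\lambda^N\|^2\le CN^{2\kappa}$, and (3) completes the proof. □

Every exponent in Theorem 10 is attained.

**Theorem 11.** *Let $p,q$ be as in Theorem 10, and let $\alpha\in(0,2)$ and $\beta>0$. There are a problem and an oracle, independent of $N$ and satisfying the hypotheses of that theorem, such that under (S3)*

$$\Pr\{\|\bar r_N\|\ge cN^{\kappa-1}\}\to1.$$

*For $q=1$, the set $\mathcal X$ is a triangle. If $q\ge3/2$ or $p>q^*$, the noise is bounded.*

*Proof.* On a compact domain, (12) for one exponent implies (12) for every larger exponent, after rescaling $v$. So we may assume $q\le3/2$. Take $\mathcal P(q,1)$, which satisfies Assumption B. Since $\|x\|\le2s^{1/q}$ on $\mathcal X$, it satisfies (12) with $\mathcal U_0=\{0\}$ and $v=-2^q$.

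We choose the noise and a threshold $t$ in two cases.

- If $q<3/2$ and $p<q^*$, take symmetric noise with $\Pr\{|\xi_k|\ge l\}=l^{-p}$ for $l\ge1$, and put $t=N^\varphi$.
- Otherwise, take $\xi_k=\pm1$ and $t=1$. Here $\kappa=(q-1)/(2q-1)$.

Let $\omega=N^{\kappa-1}t^p$. In the first case, (16) gives $\omega=(t/\sqrt N)^q$. In the second, $\omega=N^{-q/(2q-1)}$. In both cases,

$$\omega\le1,\qquad\sqrt N\,\omega^{1/q}\le t,\qquad N^\kappa\omega^{1-1/q}=t.\tag{21}$$

Call step $k$ *favorable* if $-\xi_k\operatorname{sgn}(z_k)\ge t$, where $\operatorname{sgn}(0)=1$. Given the past, this has probability $t^{-p}/2$. The number of favorable steps before $N$ is therefore binomial, with mean $N^\kappa/(2\omega)\to\infty$. With probability tending to one, it is at least $N^\kappa/(4\omega)$.

At a favorable step, $|\hat z_k|\ge t/\tau_k$. If also $s_{k+1}<1$, then $n_k\le s_{k+1}+\nu_k/\tau_k$. Since $|z_{k+1}|\le s_{k+1}^{1/q}$, (8) gives

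$$t\le3\tau_ks_{k+1}^{1/q}+2\nu_ks_{k+1}^{1-1/q}.\tag{22}$$

Let $c_2=(9(M+1))^{-q}$, and fix $0<\varepsilon<\min\{1,\alpha\beta c_2\}/4$. Suppose that $\nu_N\le\varepsilon N^\kappa$. Then every favorable step $k<N$ has $s_{k+1}>c_2\omega$. Otherwise, by (21) and $\tau_k\le(M+1)\sqrt N$, the right side of (22) would be at most $t/3+t/2<t$.

If there are at least $N^\kappa/(4\omega)$ favorable steps, (7) now gives $\nu_N\ge\alpha\beta c_2N^\kappa/4$, a contradiction. Thus $\Pr\{\nu_N>\varepsilon N^\kappa\}\to1$, and (7) proves the claim. □

**Remark 12.** In these examples $\nu_k$ is monotone. Hence $|\lambda^k|\to\infty$ almost surely in Theorem 11, and also in Theorem 6(ii) under (S2). Boundedness of the iterates, which is assumed in Remark 7 of Hu *et al.* (2024), can therefore fail with probability one. It can fail even when the domain is compact, the objective is strongly convex, the noise is bounded and the run starts at a saddle point.

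## 4. Conclusion

With a fixed penalty and the step sizes of Hu *et al.* (2024), the worst-case constraint violation of SLG-ADMM has order $N^{-3/4}$ on convex problems and $\sqrt{\ln N}/N$ on strongly convex problems. Both leading constants are proportional to $(\alpha\beta)^{-1/2}$. Under (S3) and Assumption B, the contact order and the tail index determine the exact worst-case exponent, and lighter tails help only when the contact order is below $3/2$. We have not determined the exact order on the borderline $p=q/(q-1)$, $1<q<3/2$, nor whether quadratic growth can be dropped from Theorem 10.

## References

Azadi, S. and Sra, S. (2014). Towards an optimal stochastic alternating direction method of multipliers. In: *Proceedings of the 31st International Conference on Machine Learning*, 620–628.

Borwein, J. M. and Wolkowicz, H. (1981). Regularizing the abstract convex program. *Journal of Mathematical Analysis and Applications* **83** (2) 495–530.

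Chen, K., Sun, D., Yuan, Y., Zhang, G. and Zhao, X. (2026). ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610.

Deng, W., Song, H., Wang, H. and Yang, J. (2026). Faster stochastic ADMM for nonsmooth composite convex optimization in Hilbert spaces. arXiv:2603.09447.

Eckstein, J. and Bertsekas, D. P. (1992). On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming* **55** 293–318.

Fang, E. X., He, B., Liu, H. and Yuan, X. (2015). Generalized alternating direction method of multipliers: new theoretical insights and applications. *Mathematical Programming Computation* **7** (2) 149–187.

Gao, X., Jiang, B. and Zhang, S. (2018). On the information-adaptive variants of the ADMM: an iteration complexity perspective. *Journal of Scientific Computing* **76** (1) 327–363.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* **14** (3) 502–525.

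Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* **49** (4) 263–265.

Hu, J., Guo, T. and Han, C. (2024). Stochastic linearized generalized alternating direction method of multipliers: Expected convergence rates and large deviation properties. *Mathematical Structures in Computer Science* **34** 162–179.

Lan, G. (2020). *First-order and Stochastic Optimization Methods for Machine Learning*. Springer.

Nedić, A. and Ozdaglar, A. (2009). Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM Journal on Optimization* **19** (4) 1757–1780.

Ouyang, H., He, N., Tran, L. and Gray, A. (2013). Stochastic alternating direction method of multipliers. In: *Proceedings of the 30th International Conference on Machine Learning*, 80–88.

Yi, X., Li, X., Yang, T., Xie, L., Chai, T. and Johansson, K. H. (2021). Regret and cumulative constraint violation analysis for online convex optimization with long term constraints. In: *Proceedings of the 38th International Conference on Machine Learning*.

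Yu, H. and Neely, M. J. (2020). A low complexity algorithm with $O(\sqrt T)$ regret and $O(1)$ constraint violations for online convex optimization with long term constraints. *Journal of Machine Learning Research* **21** (1) 1–24.
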